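# On observed entropy and the rate of the maximum likelihood estimator in Brownian semimartingale models

Claude

*Autonomous unpublished manuscript*

Van Zanten (2005) bounded the error of the maximum likelihood estimator (MLE) in the model

$$dX_t=\beta^\theta_t\,dt+\sigma_t\,dW_t,\qquad \theta\in\Theta,$$

by an entropy built from non-random partitions of $\Theta$. The error is measured in the random metric

$$h_t^2(\theta,\psi)=\int_0^t|\sigma_s^{-1}(\beta^\theta_s-\beta^\psi_s)|^2\,ds .$$

We prove that the ordinary entropy of $(\Theta,h_t)$, computed along the observed path, can be used instead in time-homogeneous scalar diffusion models and in linear Gaussian models. The parameter set is arbitrary, the constants are universal, and neither recurrence nor stability is assumed. For general models we replace deterministic control of $h_t$ by control with Gaussian weights. Two counterexamples mark the limits of such results.

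*Keywords:* decoupling; entropy; local time; maximum likelihood estimation; random rate of convergence; Ray–Knight theorem

## 1. Introduction

In Gaussian regression with a design independent of the noise, the error of least squares can be read off from the design that was actually observed (van de Geer 1990). For a semimetric $\rho$ on $\Theta$, let $N(\varepsilon,\rho)$ be the least number of sets of diameter at most $\varepsilon$ that cover $\Theta$, and put

$$R(\rho)=\inf\Big\{\delta^2:\ \delta>0,\ \int_0^\delta\sqrt{\log N(\varepsilon,\rho)}\,d\varepsilon\le\delta^2\Big\}.\tag{1.1}$$

If $\rho$ is the design metric, the squared error is at most of order $1+R(\rho)$.

In the semimartingale model the noise generates the design, so one cannot condition on it. Extending Nishiyama (1999), van Zanten (2005, Theorem 4.1) therefore used covering numbers in which both the net and the assignment of parameters to net points are non-random. His Theorem 4.2 evaluates them under a deterministic control $\underline d\lesssim h_T/c_n\lesssim\bar d$, and he points out that this control is a real restriction.

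Later work has dealt with the dependence in several ways.

- The random metric is compared with a deterministic one by van der Vaart and van Zanten (2005), van der Meulen *et al.* (2006) and Nickl and Ray (2020).
- The sequential entropies of Rakhlin *et al.* (2015) and Block *et al.* (2021) require one family of predictable processes to serve all paths at once.
- Bounds involving only the observed design are known for parameter sets with a special geometry. Examples are Euclidean balls (Abbasi-Yadkori *et al.* 2011) and, without localization, balls of UMD spaces (van Neerven *et al.* 2007; Foster *et al.* 2017).
- Random rates were obtained by Loukianova and Loukianov (2006) for the MLE in recurrent diffusions, and by Delattre and Gaïffas (2011) for pointwise kernel estimation.

Our aim is to obtain the regression bound with no assumption on the geometry of $\Theta$. For the scalar diffusion $dX_t=\theta(X_t)\,dt+\sigma(X_t)\,dW_t$, Theorem 4.2 below gives

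$$\mathbb P\Big(h_t^2(\hat\theta_t,\theta_0)\le C\big(R(h_t)+1+x\big)\text{ for all }t\Big)\ge1-e^{-x},\tag{1.2}$$

where $C$ is universal. Only local integrability of the coefficients is needed. Thus one inequality covers the small-noise, ergodic, null recurrent and transient cases, and $R$ can even be replaced by a sharper quantity defined through Gaussian suprema. Theorem 4.1 gives the same bound at a fixed time for linear Gaussian models of any dimension. It also treats general semimartingale models under a random control of $h_T$, and in this form it contains van Zanten's Theorem 4.2.

Some structure is necessary: (1.2) is false for drifts $\theta(t,X_t)$. Also, (1.1) uses the entropy of all of $\Theta$, which costs a logarithm in parametric models unless one first restricts to non-random balls. The ordinary entropy of the random balls around $\theta_0$ cannot be used in its place. Both negative statements are proved in Section 5.3.

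The main new step is in Section 2, where small observed entropy is shown to force the existence of small non-random nets. Section 3 derives exponential inequalities, Section 4 applies them to the MLE, and Section 5 gives examples. A standard chaining argument is deferred to the Appendix. Throughout, $C,C_1,\dots$ are universal constants, and probability spaces are enlarged when necessary.

## 2. Non-random nets for random metrics

In this section $\Theta$ is finite, so all selections below can be made measurably. Let $\mathbb B$ be a separable Banach space. Suppose that each $z\in\mathbb B$ defines a semimetric $\rho_z$ on $\Theta$, and that $z\mapsto\rho_z(\theta,\psi)$ is a continuous seminorm. Intersecting two partitions gives

$$N(\varepsilon+\varepsilon',\rho_{z+z'})\le N(\varepsilon,\rho_z)\,N(\varepsilon',\rho_{z'}).\tag{2.1}$$

Let $Z$ be a Gaussian element of $\mathbb B$, possibly degenerate or non-centred. Let $\hat\theta$ be a random element of $\Theta$, which may depend on $Z$ in any way.

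We need the reverse hypercontractive inequality of Borell (1982); see Mossel *et al.* (2006) for its two-function form. It implies that if $\xi,\xi'$ are independent copies of a centred Gaussian element, $0<r<1$, and $\phi,\chi$ are measurable with values in $[0,1]$, then

$$\mathbb E\,\phi(\xi)\,\chi\big(r\xi+\sqrt{1-r^2}\,\xi'\big)\ge\big(\mathbb E\phi(\xi)\;\mathbb E\chi(\xi)\big)^{1/(1-r)}.\tag{2.2}$$

The next lemma was suggested by the argument of Flanders (1962) for spaces of matrices of bounded rank. Its second step is a simple case of dependent random choice (Fox and Sudakov 2011).

**Lemma 2.1.** *Let $n\ge2$ be an integer, $\varepsilon>0$ and $A$ an event. Let $U$ be a copy of $Z-\mathbb EZ$ that is independent of $(Z,\hat\theta,A)$, and let $A'\in\sigma(U)$. Suppose that $\mathbb P(A),\mathbb P(A')\ge1/n$, that $N(\varepsilon,\rho_Z)\le n$ on $A$, and that $N(\varepsilon,\rho_U)\le n$ on $A'$. Put $\eta=Z-U$.*

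*Then there are non-random $\psi_0,\psi_1\in\Theta$ and $z,w\in\mathbb B$, a random $\tilde\theta\in\Theta$, and an event $A^*\subset A\cap A'$ with $\mathbb P(A^*)\ge n^{-76}$, on which each of*

$$\rho_{Z-\eta}(\hat\theta,\psi_0),\quad\rho_\eta(\hat\theta,\tilde\theta),\quad\rho_{\eta-z}(\tilde\theta,\psi_0),\quad\rho_z(\tilde\theta,\psi_1),\quad\rho_{Z-w}(\psi_1,\psi_0)\tag{2.3}$$

*is at most $2\varepsilon$.*

**Proof.** *Step 1.* Let $\pi$ be the law of $\hat\theta$ given $A$, and put $\kappa(\theta,\psi)=\mathbb P(A',\ \rho_U(\theta,\psi)\le\varepsilon)$. Two independent draws from $\pi$ fall in the same cell of a partition into $n$ sets with probability at least $1/n$. Hence $\sum_{\theta,\psi}\pi(\theta)\pi(\psi)\kappa(\theta,\psi)\ge n^{-2}$, and we can fix $\psi_0$ with $\sum_\theta\pi(\theta)\kappa(\theta,\psi_0)\ge n^{-2}$.

The set $\Theta'=\{\theta:\kappa(\theta,\psi_0)\ge n^{-3}\}$ contributes at least $n^{-2}-n^{-3}\ge n^{-3}$ to the last sum. By independence, the event

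$$A_1=A\cap A'\cap\{\hat\theta\in\Theta',\ \rho_U(\hat\theta,\psi_0)\le\varepsilon\}$$

has probability at least $n^{-4}$.

*Step 2.* The elements $\eta'=Z+U$ and $\eta=Z-U$ are jointly Gaussian and uncorrelated, hence independent. For each $z$ with $N(2\varepsilon,\rho_z)\le n^2$, choose a partition $P_1(z),\dots,P_{n^2}(z)$ of $\Theta$ into possibly empty sets of $\rho_z$-diameter at most $2\varepsilon$. For other $z$, let all these sets be empty. By (2.1), both $\eta'$ and $\eta$ are of the first kind on $A_1$. So there are indices $i,j$ for which

$$A_2=A_1\cap\{\hat\theta\in P_i(\eta')\cap P_j(\eta)\}$$

has probability at least $n^{-8}$.

Call a pair $(z,z')$ *linked* if some $\theta\in\Theta'\cap P_i(z)\cap P_j(z')$ satisfies $\rho_{z-z'}(\theta,\psi_0)\le2\varepsilon$. Let $q(z')$ be the probability that $(\eta',z')$ is linked. On $A_2$ the pair $(\eta',\eta)$ is linked, so independence gives $q(\eta)\ge\mathbb P(A_2\mid\eta)$. Therefore

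$$\mathbb E\,1_{A_2}q(\eta)\ge\mathbb E\,\mathbb P(A_2\mid\eta)^2\ge n^{-16}.$$

By Fubini's theorem there is a non-random $z$ such that $A_3=A_2\cap\{(z,\eta)\text{ is linked}\}$ has probability at least $n^{-16}$. Let $\tilde\theta$ be a parameter that witnesses this link, and fix $\psi_1\in\Theta'\cap P_i(z)$. The first four quantities in (2.3) are at most $2\varepsilon$ on $A_3$.

*Step 3.* Since $\psi_1\in\Theta'$, we have $\mathbb P(\rho_U(\psi_1,\psi_0)\le\varepsilon)\ge n^{-3}$. Let $Z'$ be a copy of $Z$ that is independent of everything else. Apply (2.2), with $r=2^{-1/2}$, to $Z-\mathbb EZ$ and $(Z-Z')/\sqrt2$, taking $\phi=\mathbb P(A_3\mid Z)$. As $1/(1-r)<4$,

$$\mathbb P\big(A_3,\ \rho_{Z-Z'}(\psi_1,\psi_0)\le\sqrt2\,\varepsilon\big)\ge(n^{-16}n^{-3})^4=n^{-76}.$$

Fixing a suitable value $Z'=w$ completes the proof. □

We now specialize to metrics of the form

$$\rho_Z^2(\theta,\psi)=\int_{\mathcal Y}d_y^2(\theta,\psi)\,|Z_y|^2\,\mu(dy).\tag{2.4}$$

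Here $\mu$ is a $\sigma$-finite measure on a standard Borel space $\mathcal Y$, and the $d_y$ are non-random semimetrics on $\Theta$, measurable in $y$. The weight $Z$ is a measurable $\mathbb R^l$-valued Gaussian process with $\rho_Z<\infty$ almost surely. Lemma 2.1 applies with $\mathbb B=L^2(\Delta^2\mu;\mathbb R^l)$, where $\Delta_y$ is the $d_y$-diameter of $\Theta$.

A *glued parameter* is a map $u:\mathcal Y\to\Theta$ that equals some $\psi_1$ on a measurable set $S$ and some $\psi_0$ off $S$. We define $\rho_Z(\theta,u)$ by writing $d_y(\theta,u(y))$ in (2.4).

**Lemma 2.2.** *Let $\rho_Z$ be given by (2.4) and let $n\ge2$. If $N(\varepsilon,\rho_Z)\le n$ on an event $A$ with $\mathbb P(A)\ge1/n$, then there is a non-random glued parameter $u$ such that*

$$\mathbb P\big(A,\ \rho_Z(\hat\theta,u)\le206\,\varepsilon\big)\ge n^{-152}.$$

**Proof.** The element $U$ has the law of $(Z_1-Z_2)/\sqrt2$, with $Z_1,Z_2$ independent copies of $Z$. By (2.1), the event $A'=\{N(2\varepsilon,\rho_U)\le n^2\}$ has probability at least $n^{-2}$. Apply Lemma 2.1 with $2\varepsilon$ and $n^2$. Let $u$ equal $\psi_1$ on $S=\{y:|w_y|\le2|z_y|\}$ and $\psi_0$ elsewhere.

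Fix an outcome in $A^*$ and a point $y$. Write

$$a=|Z_y|,\quad b=|\eta_y|,\quad c=|z_y|,\qquad p=d_y(\hat\theta,\psi_0),\quad\tilde p=d_y(\tilde\theta,\psi_0),\quad D=d_y(\psi_1,\psi_0),$$

$$e=\max\big\{p|a-b|,\ d_y(\hat\theta,\tilde\theta)\,b,\ \tilde p|b-c|,\ d_y(\tilde\theta,\psi_1)\,c,\ D\big|a-|w_y|\big|\big\}.$$

By (2.3), the function $y\mapsto e$ has $L^2(\mu)$-norm at most $4\sqrt5\,\varepsilon$. It therefore suffices to show that $d_y(\hat\theta,u(y))\,a\le23e$. Observe that consecutive terms of the sequence

$$Dc,\quad\tilde pc,\quad\tilde pb,\quad pb,\quad pa$$

differ by at most $e$.

Suppose first that $Dc\le6e$. Then $pa\le10e$, which settles the case $y\notin S$. If $y\in S$, then $Da\le2Dc+e\le13e$, and so $d_y(\hat\theta,\psi_1)\,a\le(p+D)a\le23e$.

Suppose next that $Dc>6e$. Then $\tilde pc>5e$ and $pb>3e$, whence $b\le6c/5$ and $a\le4b/3\le8c/5$. Consequently $|w_y|\le a+e/D<2c$, so that $y\in S$. Moreover, $d_y(\hat\theta,\psi_1)\,a\le ea/b+ea/c\le3e$. □

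Repeated use of the lemma produces a net.

**Theorem 2.3.** *Let $\rho_Z$ be given by (2.4). For every $\varepsilon>0$ and integer $n\ge2$ there is a non-random set $\mathcal U$ of at most $n^{153}$ glued parameters such that*

$$\mathbb P\Big(N(\varepsilon,\rho_Z)\le n,\ \max_{\theta\in\Theta}\min_{u\in\mathcal U}\rho_Z(\theta,u)>207\varepsilon\Big)<\frac1n.\tag{2.5}$$

**Proof.** On $\{N(\varepsilon,\rho_Z)\le n\}$, choose a partition of $\Theta$ into at most $n$ cells of diameter at most $\varepsilon$. Let $V$ be the number of cells that lie entirely within distance $207\varepsilon$ of $\mathcal U$. Off this event, put $V=0$.

Start with $\mathcal U=\varnothing$. As long as the event $A$ in (2.5) has probability at least $1/n$, choose $\hat\theta$ at distance more than $207\varepsilon$ from $\mathcal U$ on $A$, and add to $\mathcal U$ the element $u$ given by Lemma 2.2. With probability at least $n^{-152}$, the whole cell of $\hat\theta$ is now covered, which it was not before. So each step raises $\mathbb EV$ by at least $n^{-152}$. Since $V\le n$, there are at most $n^{153}$ steps. □

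## 3. Uniform exponential inequalities with observed entropy

Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space. For a predictable, locally square-integrable process $u$, write $M_t(u)=\int_0^tu_s\cdot dW_s$ and $\|u\|_t^2=\int_0^t|u_s|^2ds$. The maximal inequality for exponential supermartingales gives

$$\mathbb P\Big(M_t(u)>\tfrac\lambda2\|u\|_t^2+\tfrac y\lambda\text{ for some }t\Big)\le e^{-y},\qquad\lambda,y>0.\tag{3.1}$$

For a countable family $(g^\theta)_{\theta\in\Theta}$ of such processes, put

$$h_t(\theta,\psi)=\|g^\theta-g^\psi\|_t,\qquad F_t=\sup_{\theta\in\Theta}\Big(M_t(g^\theta)-\tfrac14\|g^\theta\|_t^2\Big).$$

All complexities used below decrease when $\Theta$ is replaced by a subset. By monotone convergence, we may therefore take $\Theta$ finite in the proofs.

**Definition 3.1.** *The family is controlled by the metric (2.4) on an event $A$ if there is a predictable $\mathcal Y$-valued process $Y$ such that, on $A$, for all $\theta,\psi$ and all measurable $S\subset\mathcal Y$,*

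$$\int_0^T|g^\theta_t-g^\psi_t|^2\,1_{\{Y_t\in S\}}\,dt\le\int_Sd_y^2(\theta,\psi)\,|Z_y|^2\,\mu(dy).\tag{3.2}$$

The process $Z$ need not be adapted, and its joint law with $W$ is arbitrary. If $\mathcal Y$ is a single point and $Z$ is constant, (3.2) says that $h_T$ is bounded by a deterministic semimetric. With $Y_t=t$, it holds whenever $|g^\theta_t-g^\psi_t|\le d_t(\theta,\psi)|Z_t|$.

**Theorem 3.1.** *Under (3.2), for every $H\ge1$,*

$$\mathbb P\Big(A,\ R(\rho_Z)\le H,\ \sup_{t\le T}F_t>CH\Big)\le Ce^{-H}.$$

**Proof.** A glued parameter $u$ defines the predictable process $g^u_t=g_t^{u(Y_t)}$. By (3.2), $\|g^\theta-g^u\|_T\le\rho_Z(\theta,u)$ on $A$.

For $k\ge0$, apply Theorem 2.3 with $n_k=\lceil\exp(2^kH)\rceil$ and each of the radii $\varepsilon=2^{1-j}\sqrt H$, $0\le j\le2k$. Let $\mathcal U_k$ consist of the resulting processes $g^u$ and the zero process. Then $|\mathcal U_k|\le\exp(2^kCH)$, and the exceptional events have total probability at most $\sum_k(2k+1)/n_k\le Ce^{-H}$.

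Suppose that $R(\rho_Z)\le H$. The integral in (1.1) divided by $\delta$ is non-increasing in $\delta$, so the integral up to $\sqrt H$ is at most $H$. Hence the numbers $e_k=\inf\{\varepsilon:\log N(\varepsilon,\rho_Z)\le2^kH\}$ satisfy $e_k\le\sqrt H$ and

$$\sum_k\sqrt{2^kH}\,e_k=\int_0^{\sqrt H}\sum_{k:\,e_k>\varepsilon}\sqrt{2^kH}\,d\varepsilon\le4\int_0^{\sqrt H}\sqrt{\log N(\varepsilon,\rho_Z)}\,d\varepsilon\le4H.$$

At level $k$, use the smallest of the radii that exceeds $e_k$. On $A$, outside the exceptional events, every $g^\theta$ is then within $414\max(e_k,4^{-k}\sqrt H)$ of $\mathcal U_k$. Thus $\sum_k2^{k/2}\min_{u\in\mathcal U_k}\|g^\theta-u\|_T\le C\sqrt H$, and Theorem A.1 finishes the proof. □

In the next two results $h_t$ itself appears, and the entropy integral is sharpened. Let $\rho$ be induced by a map $\theta\mapsto a_\theta$ into a Hilbert space, and let $G$ be a centred Gaussian process with $\mathbb E(G_\theta-G_\psi)^2=\rho^2(\theta,\psi)$. For finite $\Theta$ put

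$$\Gamma(\rho)=\min\Big\{\log n+\max_{i\le n}\mathbb E\max_{\theta\in\Theta_i}G_\theta\Big\},$$

where the minimum is over all partitions $\Theta_1,\dots,\Theta_n$ of $\Theta$. For countable $\Theta$, take the supremum over finite subsets. Up to constants, this is the functional that Mourtada (2023) showed to characterize the minimax regret in the Gaussian shift model.

We use the following consequences of standard Gaussian theory (Ledoux and Talagrand 1991, Chapters 3 and 11).

- (a) $\Gamma(\rho)\le CR(\rho)$, by Dudley's bound.
- (b) $\Gamma$ is increasing in $\rho$, by the Sudakov–Fernique inequality.
- (c) If $\Gamma(\rho)\le2H$ and $H\ge1$, then $\log N(\sqrt H,\rho)\le CH$, by Sudakov's minoration.
- (d) If $\rho,\rho'$ are induced by $a,a'$, then the semimetric induced by $a+a'$ has complexity at most $\Gamma(\rho)+\Gamma(\rho')$. This follows by intersecting partitions, and it applies in particular to $(\rho^2+\rho'^2)^{1/2}$.

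The following proof combines Lemma 2.1 with the classical rotation argument for decoupling Gaussian chaos (see de la Peña and Giné 1999). Krahmer *et al.* (2014) used decoupling to bound such chaoses in terms of deterministic metrics.

**Theorem 3.2.** *Suppose that $W$ and the processes $g^\theta$ are jointly Gaussian on $[0,T]$. Then, for every $H\ge1$,*

$$\mathbb P\big(\Gamma(h_T)\le H,\ F_T>CH\big)\le e^{-H}.$$

**Proof.** Regard $Z=(W,(g^\theta)_\theta)$ as a Gaussian element of $\mathbb B=C([0,T];\mathbb R^m)\times L^2([0,T];\mathbb R^m)^\Theta$. Denote the coordinates of $z\in\mathbb B$ by $W(z)$ and $g^\theta(z)$, and put $\rho_z(\theta,\psi)=\|g^\theta(z)-g^\psi(z)\|_T$. Let $\hat\theta$ attain $F_T$. Suppose that $A=\{\Gamma(h_T)\le H,\ F_T>KH\}$ has probability at least $e^{-H}$. We show that $K$ is bounded by a universal constant.

Let $U$ be an independent copy of $Z-\mathbb EZ$. It has the law of $(Z_1-Z_2)/\sqrt2$, so by (b) and (d) the event $A'=\{\Gamma(\rho_U)\le2H\}$ has probability at least $e^{-2H}$. By (c), Lemma 2.1 applies with $\varepsilon=\sqrt H$ and $n=\lceil e^{CH}\rceil$. It yields an event $A^*$ of probability at least $e^{-C_1H}$.

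Put $b^\theta(\cdot)=g^\theta(\cdot)-g^{\psi_0}(\cdot)$, and let $v=b^{\psi_1}(z)$, which is a non-random function. On $A^*$, consecutive terms of

$$b^{\hat\theta}(Z),\quad b^{\hat\theta}(\eta),\quad b^{\tilde\theta}(\eta),\quad b^{\tilde\theta}(z),\quad v$$

are at distance at most $2\sqrt H$. Hence, on $A^*$,

$$\|b^{\hat\theta}(Z)-v\|_T\le8\sqrt H,\qquad\|b^{\hat\theta}(U)\|_T\le2\sqrt H,\qquad\Gamma(\rho_{Z\pm U})\le3H.\tag{3.3}$$

Let $u=g^{\psi_0}+v$. For each fixed $\theta$, bilinearity of the Itô integral in the product filtration gives

$$M_T(g^\theta)=M_T(u)+\int_0^Tb^\theta(U)\cdot dW(U)+\frac12\sum_\pm\int_0^T\big(b^\theta(Z\pm U)-v\big)\cdot dW(Z\mp U).\tag{3.4}$$

Put $y=(C_1+2)H$. We bound each of the four integrals at $\theta=\hat\theta$ on $A^*$, outside an event of probability at most $e^{-y}$.

For the first, (3.1) and (3.3) give $M_T(u)\le\frac18\|u\|_T^2+4y\le\frac14\|g^{\hat\theta}\|_T^2+16H+4y$.

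For the second, $\hat\theta$ is independent of $U$. So (3.1) with $\lambda=1$ gives the bound $2H+y$.

For the last two, condition on $Z\pm U$. The process $W(Z\mp U)/\sqrt2$ is a Brownian motion independent of it, so the integral is a centred Gaussian process in $\theta$. If $\Gamma(\rho_{Z\pm U})\le3H$, the set $\{\theta:\|b^\theta(Z\pm U)-v\|_T\le10\sqrt H\}$ splits into at most $e^{3H}$ pieces. On each piece the expected maximum is at most $3\sqrt2H$ and the variances are at most $200H$. By Gaussian concentration and a union bound, the maximum over this set exceeds $C_2H$ with probability at most $e^{-y}$. By (3.3), the set contains $\hat\theta$ on $A^*$.

Since $4e^{-y}<\mathbb P(A^*)$, all four bounds hold on a part of $A^*$ of positive probability. There (3.4) gives $KH<F_T\le C_3H$. □

The last inequality concerns integrands that are far from Gaussian. The Gaussian structure appears in the space variable instead.

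**Theorem 3.3.** *Let $W$ be one-dimensional and $g^\theta_t=f_\theta(W_t)$, where $f_\theta\in L^2(\mathbb R)$. Then, for every $H\ge1$,*

$$\mathbb P\big(\Gamma(h_t)\le H\text{ and }F_t>CH\text{ for some }t\ge0\big)\le4e^{-H}.$$

**Proof.** The quantity $M_t(g)-\frac14\|g\|_t^2$ is additive when $f_\theta$ is split into its restrictions to the two half-lines, and restriction decreases $\Gamma(h_t)$. By symmetry, it suffices to prove the bound $2e^{-H}$ when all $f_\theta$ vanish on $(-\infty,0)$.

*Step 1: reduction to a hitting time.* The process $\Gamma(h_t)$ is continuous and non-decreasing, and it starts at $0$. Fix $t_0,K>0$ and put

$$\tau=t_0\wedge\inf\{t:\Gamma(h_t)>H\},\qquad\nu=\tau\wedge\inf\{t:F_t\ge KH\}.$$

Let $\hat\theta$ attain $F_\nu$. Put $p=e^{-H}$, and suppose that $E=\{F_\nu\ge KH\}$ has probability at least $2p$. It is enough to bound $K$ by a universal constant, since we may then let $t_0\to\infty$.

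Define

$$b=\sup\Big\{y:\ \mathbb P\big(\max_{t\le\tau}W_t\ge y\big)\ge p\Big\}\in(0,\infty),$$

and let $T_b$ be the hitting time of $b$. Then $\mathbb P(T_b\le\tau)\ge p$. Also $\mathbb P(T_b<\tau)\le p$, because $W$ exceeds $b$ immediately after $T_b$. The first of these bounds shows that

$$\mathbb P\big(\Gamma(h_{T_b})\le H\big)\ge p.\tag{3.5}$$

Inequality (3.5) remains true if $W$ starts at any $y\le b$. For $y<0$, nothing is added to the metric before $W$ reaches $0$. For $0\le y\le b$, the path has the law of the part after $T_y$ of a path started at $0$, so (b) applies.

The event $E\cap\{\tau\le T_b\}$ has probability at least $p$. On it, by the strong Markov property, the metric accumulated during $[\tau,T_b]$ has complexity at most $H$ with conditional probability at least $p$. By (d), the event

$$A=E\cap\{\tau\le T_b,\ \Gamma(h_{T_b})\le2H\}$$

has probability at least $p^2$.

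*Step 2: Gaussian representation.* Let $L$ be the local time of $W$. By the first Ray–Knight theorem, $(L^{b-y}_{T_b})_{0\le y\le b}$ is a two-dimensional squared Bessel process started at $0$ (Revuz and Yor 1999, Theorem XI.2.2). So we may write $L^{b-y}_{T_b}=|Z_y|^2$, with $Z$ a planar Brownian motion. For $f\in L^2$ vanishing on $(-\infty,0)$,

$$\int_0^{T_b}f^2(W_t)\,dt=\int_0^bf^2(b-y)|Z_y|^2dy,\qquad\int_0^{T_b}f(W_t)\,dW_t=-\int_0^bf(b-y)\,Z_y\cdot dZ_y.\tag{3.6}$$

The first identity is the occupation formula. For $f=1_{(b-y,b]}$, both sides of the second equal $y-\frac12|Z_y|^2$, by the formulas of Tanaka and Itô. Linearity and the Itô isometry extend it to all $f$.

Thus $h_{T_b}$ has the form (2.4). By (c) and Lemma 2.2, there are a non-random $f^*\in L^2[0,b]$ and an event $A^*\subset A$ of probability at least $e^{-C_1H}$ on which

$$\|g^{\hat\theta}-u\|^2_{T_b}\le C_1H,\qquad\text{where }u_t=f^*(W_t).\tag{3.7}$$

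*Step 3: conclusion.* Put $H'=(C_1+2)H$. On $A^*$, each of the following bounds fails with probability at most $e^{-H'}$:

$$\begin{aligned}M_{T_b}(g^{\hat\theta}-u)&\le\tfrac14C_1H+CH',\\ M_\nu(g^{\hat\theta}-u)-M_{T_b}(g^{\hat\theta}-u)&\le\tfrac12C_1H+H',\\ M_\nu(u)&\le\tfrac18\|u\|_\nu^2+4H'.\end{aligned}$$

The first follows from (3.6), (3.7) and Theorem 3.2 at level $H'$. That theorem is applied to the Brownian motion $Z$ and the integrands $-(f_\theta-f^*)(b-y)Z_y$, whose metric is $h_{T_b}$. The second is (3.1) for the integrand $-(g^{\hat\theta}_t-u_t)1_{\{t>\nu\}}$, which is predictable because $\hat\theta$ is known at time $\nu$. The third is (3.1) for $u$.

Since $3e^{-H'}<\mathbb P(A^*)$, all three bounds hold on a part of $A^*$ of positive probability. Add them, and use $\|u\|_\nu^2\le2\|g^{\hat\theta}\|_\nu^2+2C_1H$. This gives $KH\le F_\nu\le C_2H$. □

## 4. The rate of the MLE

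Suppose that $dX_t=\beta_t^{\theta_0}dt+\sigma_t\,dW_t$, with $\theta_0\in\Theta$ and $\sigma_t$ invertible. Assume that the processes $g^\theta=\sigma^{-1}(\beta^\theta-\beta^{\theta_0})$ are predictable and locally square-integrable. The log-likelihood ratio is

$$\ell_t(\theta)=M_t(g^\theta)-\tfrac12h_t^2(\theta,\theta_0).$$

We take $\Theta$ countable to avoid questions of measurability. The bounds extend to separable versions of $(\ell_t(\theta),h_t(\theta,\theta_0))$ on larger sets.

Below, $\hat\theta_t$ is any estimator with $\ell_t(\hat\theta_t)\ge0$, such as the MLE. We have

$$F_t=\sup_{\theta\in\Theta}\big(\ell_t(\theta)+\tfrac14h_t^2(\theta,\theta_0)\big),\qquad\text{so that}\qquad h_t^2(\hat\theta_t,\theta_0)\le4F_t.\tag{4.1}$$

**Theorem 4.1.** *There is a universal constant $C$ such that the following hold for every $x\ge0$.*

(i) *If (3.2) holds on the event $A$, then*

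$$\mathbb P\big(A,\ h_T^2(\hat\theta_T,\theta_0)>C(R(\rho_Z)+1+x)\big)\le e^{-x}.$$

(ii) *If $W$ and the $g^\theta$ are jointly Gaussian, then*

$$\mathbb P\big(h_T^2(\hat\theta_T,\theta_0)>C(\Gamma(h_T)+1+x)\big)\le e^{-x}.$$

**Proof.** Apply Theorem 3.1 or 3.2 with $H=x+c+j$ for $j=0,1,\dots$. For a large universal $c$, the exceptional probabilities sum to at most $e^{-x}$. For each remaining outcome, take the smallest of these $H$ that is at least the observed complexity, and use (4.1). □

Van Zanten's Theorem 4.2 follows from the case of constant $Z$ in part (i). In his notation, apply (i) to the balls $\{\underline d(\theta,\theta_0)\le\delta\}$ with $\delta=2^ja/r_n$ and $a$ large. On such a ball,

$$R\lesssim c_n\varphi(\delta)\lesssim(2^ja)^{p-2}c_n^2\delta^2,$$

whereas $h_T^2(\theta,\theta_0)\gtrsim c_n^2\delta^2$ if $\underline d(\theta,\theta_0)>\delta/2$. If such a $\theta$ exists, then $\varphi(\delta)\gtrsim\delta$, and hence $c_n\delta\gtrsim(2^ja)^{2-p}$. The sum over $j$ of the resulting probabilities therefore vanishes as $a\to\infty$.

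For scalar diffusions no control of the metric is needed.

**Theorem 4.2.** *Let $X$ solve $dX_t=\theta_0(X_t)\,dt+\sigma(X_t)\,dW_t$, $X_0=x_0$, on an open interval $I$, up to its lifetime $\zeta$. Suppose that $\sigma>0$, and that $\sigma^{-2}$, $\theta_0\sigma^{-2}$ and $(\theta-\theta_0)^2\sigma^{-4}$, $\theta\in\Theta$, are locally integrable on $I$. Then, for every $x\ge0$, with probability at least $1-e^{-x}$,*

$$h_t^2(\hat\theta_t,\theta_0)\le C\big(\Gamma(h_t)+1+x\big)\qquad\text{for all }t<\zeta.$$

*The constant $C$ is universal. In particular, (1.2) holds.*

**Proof.** Let $s$ be a scale function with $s(x_0)=0$. Then $s(X_t)=B_{V_t}$, where $B$ is a Brownian motion and $V_t=\int_0^t(s'\sigma)^2(X_r)\,dr$ (Karatzas and Shreve 1991, Section 5.5). Fix a compact interval $J\subset I$ containing $x_0$. Put

$$f_\theta=\frac{\theta-\theta_0}{s'\sigma^2}\circ s^{-1}\quad\text{on }s(J),$$

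and $f_\theta=0$ elsewhere. Then $f_\theta\in L^2(\mathbb R)$. Until $X$ leaves $J$, a change of time gives

$$M_t(g^\theta)=\int_0^{V_t}f_\theta(B_r)\,dB_r,\qquad h_t^2(\theta,\psi)=\int_0^{V_t}(f_\theta-f_\psi)^2(B_r)\,dr.$$

Theorem 3.3 holds for all times at once, so it applies at the times $V_t$. Sum over $H$ as in the preceding proof, and let $J\uparrow I$. The last assertion follows from (a). □

The quantity $\Gamma(h_t)$ does not involve $\theta_0$, so the bound is determined by the data. Uniformity in time also gives the almost sure rate $\limsup_{t\uparrow\zeta}h_t^2(\hat\theta_t,\theta_0)/\Gamma(h_t)\le C$ on the event that $\Gamma(h_t)$ is finite and tends to infinity.

## 5. Examples

The theorems reduce the calculation of a rate to an entropy estimate on a single path. We use the following consequence of (1.1), valid for $0<p<2$ and possibly random $K$ and $Q$:

$$\log N(\varepsilon,h_t)\le K(\sqrt Q/\varepsilon)^p\ \text{ for all }\varepsilon>0\quad\Longrightarrow\quad R(h_t)\le C_p\,(K^2Q^p)^{1/(2+p)}.\tag{5.1}$$

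### 5.1. Scalar diffusions with arbitrary long-run behaviour

Uniform entropy conditions, familiar from independent observations, now apply directly.

**Proposition 5.1.** *In the setting of Theorem 4.2, suppose that $\log N(\varepsilon,L^2(\pi))\le K\varepsilon^{-p}$ for all $\varepsilon>0$ and all probability measures $\pi$ on $I$, where $0<p<2$. Put $Q_t=\int_0^t\sigma^{-2}(X_s)\,ds$. Then, with probability at least $1-e^{-x}$,*

$$h_t^2(\hat\theta_t,\theta_0)\le C_p(K^2Q_t^p)^{1/(2+p)}+C(1+x)\qquad\text{for all }t<\zeta.$$

**Proof.** If $0<Q_t<\infty$, then $h_t/\sqrt{Q_t}$ is the $L^2$-distance of a probability measure, namely the normalized occupation measure weighted by $\sigma^{-2}$. Apply (5.1). □

For monotone drifts bounded by $1$, the condition holds with $p=1$ (van der Vaart and Wellner 1996, Theorem 2.7.5). For constant $\sigma$ we obtain, simultaneously for all $t>0$,

$$\frac1t\int_0^t(\hat\theta_t-\theta_0)^2(X_s)\,ds\le C\Big(\frac{\sigma^2}t\Big)^{2/3}+C(1+x)\frac{\sigma^2}t.$$

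This covers both $t\to\infty$ and $\sigma\to0$, uniformly in $\theta_0$. By comparison, van Zanten's Proposition 5.3 requires ergodicity. His small-noise Proposition 5.2 requires Lipschitz drifts and finite entropy in the uniform norm, and neither holds for this class.

For a random rate, let $\sigma=1$ and let $\Theta$ lie in the unit ball of the Hölder space $C^\alpha(\mathbb R)$, with $\alpha>1/2$. Put $D_t=1+\max_{s\le t}X_s-\min_{s\le t}X_s$. By Theorem 2.7.1 of van der Vaart and Wellner (1996), (5.1) applies with $p=1/\alpha$, $K=C_\alpha D_t$ and $Q=t$. Hence, with probability at least $1-e^{-x}$,

$$\frac1t\,h_t^2(\hat\theta_t,\theta_0)\le C_\alpha\Big(\frac{D_t}t\Big)^{2\alpha/(2\alpha+1)}+\frac{C(1+x)}t\qquad\text{for all }t>0.$$

The effective sample size is thus the observation time divided by the length of the explored interval.

### 5.2. Linear systems

Theorem 4.1(ii) covers the following models, when the initial condition is non-random and $\sigma$ is constant:

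- the signal in white noise model;
- the system $dX_t=\theta X_t\,dt+dW_t$ in $\mathbb R^m$, with $\Theta$ any set of matrices;
- linear equations with bounded time-varying coefficients or bounded delay kernels.

The constant does not depend on the dimension or on the true system, which may be explosive.

For instance, let $dX_t=\theta(t)X_t\,dt+dW_t$, with $\theta$ monotone and bounded by $1$. Then (5.1) gives, with probability at least $1-e^{-x}$,

$$\int_0^T(\hat\theta_T-\theta_0)^2(t)\,X_t^2\,dt\le C\Big(\int_0^TX_t^2\,dt\Big)^{1/3}+C(1+x).$$

### 5.3. Two counterexamples

In both examples $\sigma=1$, $\theta_0=0$ and $X=W$ is one-dimensional, and $\hat\theta$ is the exact MLE over a finite set. The first shows that observed entropy cannot replace van Zanten's entropy in all models, even scalar Markov ones. It is a continuous relative of the bisection argument for thresholds in online learning (see Rakhlin *et al.* 2015).

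**Proposition 5.2.** *There are finite sets $\Theta_n$ of bounded drifts $\theta(t,x)$ and times $T_n<1$ such that, with probability tending to one,*

$$R(h_{T_n})\le\log(6n^3)\qquad\text{and}\qquad h_{T_n}^2(\hat\theta,\theta_0)\ge n/10.$$

**Proof.** Put $t_k=1-4^{-k}$ and $T_n=t_n$. For $|a|\le n$, let $a_k$ be the largest multiple of $2^{-k}/n$ not exceeding $a$. Let $\Theta_n$ consist of $0$ and the functions

$$\theta_a(t,x)=\frac{a_k-x}{1-t}\,1_{\{|a_k-x|\le n2^{-k}\}},\qquad t_{k-1}<t\le t_k,\quad1\le k\le n.$$

With probability tending to one, $|W_1-W_t|\le n2^{-k-1}$ for all $k\le n$ and $t\in[t_{k-1},1]$. We work on this event.

If the path $t\mapsto\theta_a(t,W_t)$ is not zero, it is determined by the last interval $k$ on which it is non-zero and by $a_k$. For this $k$ we have $|a_k-W_1|\le2n2^{-k}$, which leaves at most $4n^2+1$ values of $a_k$. So there are at most $6n^3$ distinct paths, and the first assertion follows.

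For $a=W_1$ all the indicators equal one. Put $G_k=2^k(W_1-W_{t_k})$, which is standard normal, and $\epsilon_k=2^k(a_k-W_1)$, so that $|\epsilon_k|\le1/n$. Itô's formula for the logarithm of the heat kernel gives

$$\ell_{T_n}(\theta_a)=\sum_{k=1}^n\Big(\log2-\tfrac12(G_k+\epsilon_k)^2+\tfrac12(G_{k-1}+\epsilon_k/2)^2\Big)=n\log2+O_P(1).$$

On the other hand, $|\Theta_n|\le e^n$ for large $n$. By (3.1) with $\lambda=4$ and $y=2n$, with probability tending to one every $\theta\in\Theta_n$ satisfies $\ell_{T_n}(\theta)\le\frac32h_{T_n}^2(\theta,0)+n/2$. Comparing the two bounds gives the second assertion. □

The second example shows that Theorem 4.2 cannot be localized to the random balls $B_\delta=\{\theta:h_1(\theta,\theta_0)\le\delta\}$.

**Proposition 5.3.** *There are finite sets $\Theta_n$ of bounded drifts $\theta(x)$ with the following properties. With probability tending to one, the ordinary entropy integral of $(B_\delta,h_1)$ over $[0,\delta]$ is at most $C(\delta+\delta^{3/2})$ for all $\delta>0$. Nevertheless, $h_1(\hat\theta,\theta_0)\to\infty$ in probability.*

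**Proof.** For $a\in\{j/n:2\le j\le n^2\}$, put $\theta_a(x)=-1/(2(a-x))$ if $x\le a-1/n$, and $\theta_a(x)=K_n$ otherwise. Let $\Theta_n$ consist of these functions and $0$. Write $S=\max_{t\le1}W_t$. If $a-1/n<S$, the path spends positive time above $a-1/n$. So we can choose $K_n$ such that, with probability tending to one, $h_1(\theta_a,0)\ge n$ for all such $a$.

Along the path, the remaining parameters have the same sign and are totally ordered. They therefore satisfy $h_1^2(\theta,\psi)\le|h_1^2(\theta,0)-h_1^2(\psi,0)|$. For $\delta<n$, the covering numbers of $B_\delta$ are thus at most $1+\delta^2/\varepsilon^2$. For $\delta\ge n$ they are at most $n^2$. This proves the entropy bound.

For $a-1/n\ge S$, Itô's formula gives

$$\ell_1(\theta_a)=\tfrac12\log(1-W_1/a)+\tfrac12h_1^2(\theta_a,0).$$

The logarithm is bounded in absolute value by $|\log(1-W_1/S)|<\infty$. As $a\downarrow S$, the integral $\frac14\int_0^1(a-W_t)^{-2}dt$ that defines $h_1^2(\theta_a,0)$ increases to $\frac14\int_0^1(S-W_t)^{-2}dt$. This limit is infinite, by Lévy's modulus of continuity at the time of the maximum. Hence $\ell_1(\hat\theta)\to\infty$. Whichever of the two groups contains $\hat\theta$, its distance to $0$ diverges in probability. □

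## Appendix: Chaining with random assignments

Once the nets are non-random, the nearest net point may depend on the outcome. One takes a union bound over all pairs in consecutive nets, as in the generic chaining (Talagrand 2005). We include the argument for completeness.

**Theorem A.1.** *Let $H\ge1$. For $k\ge0$, let $\mathcal U_k$ be a non-empty, non-random set of at most $\exp(2^kH)$ predictable, locally square-integrable processes. Put $D_t(\theta)=\sum_k2^{k/2}\min_{u\in\mathcal U_k}\|g^\theta-u\|_t$. Then, with probability at least $1-e^{-H}$,*

$$M_t(g^\theta)\le\tfrac14\|g^\theta\|_t^2+C\big(H+D_t^2(\theta)\big)\qquad\text{for all }t\text{ and }\theta.$$

**Proof.** We may take $\Theta$ finite. Add all the $g^\theta$ to $\mathcal U_k$ whenever $|\Theta|\le\exp(2^kH)$. This does not increase $D_t$, and now $|\mathcal U_k|\le\exp(2^{k+1}H)$.

Apply (3.1) to each $u\in\mathcal U_0$, with $\lambda=1/4$ and $y=4H$. For $k\ge1$, apply it to each difference $u-v$ with $u\in\mathcal U_k$ and $v\in\mathcal U_{k-1}$, taking $y=5\cdot2^kH$ and each $\lambda=2^j$, $0\le j\le2k$. The total exceptional probability is at most

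$$e^{-2H}+\sum_{k\ge1}(2k+1)\exp(-2^{k+1}H)\le e^{-H}.$$

Outside the exceptional event, choosing the best available $\lambda$ gives

$$M_t(u-v)\le C\Big(\sqrt{2^kH}\,\|u-v\|_t+\|u-v\|_t^2+2^{-k}H\Big).$$

Given $t$, $\theta$ and the outcome, let $u_k$ be a point of $\mathcal U_k$ nearest to $g^\theta$, with $u_k=g^\theta$ for large $k$. Summing over the links $u_k-u_{k-1}$ yields

$$M_t(g^\theta-u_0)\le C\big(\sqrt H\,D_t(\theta)+D_t^2(\theta)+H\big).$$

Finally, $M_t(u_0)\le\frac18\|u_0\|_t^2+16H\le\frac14\|g^\theta\|_t^2+\frac14D_t^2(\theta)+16H$. □
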